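# On the exact exponent of approximation of Sobolev classes by neural networks

Claude

*Autonomous unpublished manuscript*

We determine the exponent of best approximation of the Sobolev class $W_p^{r,d}$ in $L_q$ by networks with one hidden layer, for all $1\le p\le q\le\infty$ and all $r$ for which the embedding is compact. For the arctangent sigmoid with arbitrary weights, the upper and lower bounds agree up to a logarithmic factor. The same exponent holds for the standard sigmoid with outer weights of size $\exp(n^{o(1)})$, and for powers of the ReLU when $q\ge2$ and $r$ is not too large. It is the least of three explicit quantities, and it equals the classical value $r/d$ only where linear subspaces already attain that value. The upper bound samples a Radon–wavelet representation. The lower bound associates with each network an integral operator of small rank.

Keywords: neural networks, nonlinear approximation, Radon transform, Loewner matrix, upper bounds, lower bounds

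## 1. Introduction

A basic question about the manifold

$$H_n(\varphi)=\Big\{\sum_{i=1}^n c_i\varphi(a_i\cdot x+b_i):\ a_i\in\mathbb R^d,\ b_i,c_i\in\mathbb R\Big\}$$

is how well it approximates the Sobolev class $W_p^{r,d}$ in $L_q$ on the unit ball. We shall mainly consider the activation functions

$$\sigma(t)=\frac1{1+e^{-t}},\qquad \sigma_*(t)=\frac12+\frac1\pi\arctan t,\qquad \sigma_k(t)=t_+^k\quad(k=1,2,\dots).$$

Maiorov and Meir [13] proved the lower bound $c(n\log n)^{-r/d}$ for $\sigma$ and for piecewise polynomial activations, whenever $r/d>(1/p-1/q)_+$. Throughout this range $n$-term wavelet sums attain the order $n^{-r/d}$ [4]. It is therefore natural to ask whether the bound of [13] is always nearly tight.

The known upper bounds answer this mainly for $q\le p$. Deterministic constructions of order $n^{-r/d}$ are due to Mhaskar [18] for smooth activations and to Petrushev [20] for $p=q=2$; see [5,11] for recent versions. On the stochastic side, the method of Barron [1] and Delyon et al. [3] was developed in [13] to treat $p=2$, $q<\infty$, under the restriction $r>d/2$. The sequel [17] left a gap between the bounds for $q>2$. For $\sigma_k$, Mao, Siegel and Xu [15] obtained the order $n^{-r/d}$ when $p\ge\max(q,2)$ and $r\le k+(d+1)/2$. At the largest of these values of $r$ they also treated $p=2$, $q=\infty$. They single out the regime $p<q$ as an open problem. Related embeddings are studied in [8], and Wang [24] finds sharp rates on certain critical Besov classes. To our knowledge, the exponent has not been determined throughout the regime $p<q$ for any sigmoid when $d\ge2$.

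In this paper we determine it. Throughout, $d\ge2$, $1\le p\le q\le\infty$, and

$$\delta=\frac1p-\frac1q,\qquad s=r-d\delta>0 .$$

With $\bar q=\max(q,2)$, put

$$\delta_0=\Big(\frac1p-\frac1{\min(q,2)}\Big)_+,\qquad \nu=1+\frac{2(d-1)}{\bar q},\qquad \lambda=\max\Big\{\frac{2d}{\bar q}-1,\ \frac{d-1}{\bar q-1}\Big\}.$$

The exponent is $\gamma=\min(\gamma_1,\gamma_2,\gamma_3)$, where

$$\gamma_1=\frac{r-(d-1)\delta_0}{d},\qquad \gamma_2=\frac{r-(d-1)\delta}{\nu},\qquad \gamma_3=\frac{r-d\delta}{\lambda},\tag{1}$$

and $\gamma_3=\infty$ if $q=\infty$. We prove, with no restriction on the weights, that

$$c\,n^{-\gamma}\le \operatorname{dist}\big(W_p^{r,d},H_n(\sigma_*),L_q\big)\le C\,n^{-\gamma}\log^C n .\tag{2}$$

The lower bound also holds for every piecewise polynomial activation. For $\sigma_k$ it is matched when $q\ge2$ and $d\gamma\le k+(d+1)/2$, which includes all the values of $r$ considered in [15]. For $\sigma$ the upper bound holds with polynomially bounded outer weights, and outer weights of size $\exp(n^{o(1)})$ cannot improve the exponent. We do not settle whether still larger outer weights can help $\sigma$.

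Thus the bound of [13] can be too small by a power of $n$, even for arbitrarily large $r$. In fact $\gamma=r/d$ precisely when the Kolmogorov widths of the class have the exponent $r/d$. For $p<q\le2$ and large $r$, subspaces give the exponent $r/d-\delta$ and wavelet sums give $r/d$, while networks give $r/d-\delta+\delta/d$. One hidden layer recovers only the fraction $1/d$ of the advantage of nonlinear approximation.

All three terms in (1) are needed. For example, if $d=p=2$ and $q=4$, then $\gamma=3r-3/2$ for $1/2<r\le4/7$, $\gamma=(4r-1)/6$ for $4/7\le r\le1$, and $\gamma=r/2$ for $r\ge1$.

Our upper bound starts from the Radon–wavelet, or ridgelet, representation [2,13]. It uses stratified sampling in the manner of [14,16,21], with strata given by polynomial partitioning [7]. For the lower bound, counting sign patterns is not enough, since the hardest functions are sparse and have little entropy. We use instead a multivariate form of the Loewner matrix [12]. The model is the proof of inverse theorems for univariate rational approximation by means of Hankel operators [19].

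Section 2 decomposes a function into blocks and represents each block by an integral. Section 3 contains the upper bounds. Section 4 proves the lower bound for the arctangent and for piecewise polynomials, and section 5 transfers it to the standard sigmoid. Two elementary inequalities are checked in the appendix.

## 2. An integral representation for sparse sums

Let $B(t)$ be the ball of radius $t$ about the origin, let $B^d=B(1)$, and let $\|\cdot\|_q$ be the norm of $L_q=L_q(B^d)$. We write $\operatorname{dist}(W,H,L_q)=\sup_{f\in W}\inf_{h\in H}\|f-h\|_q$. The subset of $H_n(\varphi)$ with all $|c_i|\le A$ is denoted by $H_n(\varphi;A)$. Positive constants $c,C$ depend only on $d,p,q,r$ and the activation.

We use $\hat f(\xi)=\int f(x)e^{-i\xi\cdot x}dx$ and the normalized measure $d\omega$ on $S^{d-1}$. The Radon transform $\mathcal Rf(\omega,b)$ is the integral of $f$ over the hyperplane $\omega\cdot x=b$, so that

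$$\hat f(\alpha\omega)=\int_{\mathbb R}\mathcal Rf(\omega,b)e^{-i\alpha b}\,db.\tag{3}$$

The class $W_p^{r,d}$ consists of the restrictions to $B^d$ of the functions with $\|f\|_{L_p(\mathbb R^d)}+\|(-\Delta)^{r/2}f\|_{L_p(\mathbb R^d)}\le1$. We use only the following two standard properties, which the other usual definitions share.

**(W1)** The Littlewood–Paley pieces $f_N$, $N\in2^{\mathbb Z}$, with spectrum in $N/2\le|\xi|\le2N$, satisfy $\|f_N\|_{L_p(\mathbb R^d)}\le C\min(1,N^{-r})$. The remainder $f_{<N}=f-\sum_{N'\ge N}f_{N'}$ has spectrum in $B(N)$ and norm at most $C$.

**(W2)** Let $N\ge1$. If $f$ is smooth, has compact support of measure at most $Cv$, and $|\partial^\mu f|\le C_\mu N^{|\mu|}$ for all $\mu$, then $cN^{-r}v^{-1/p}f\in W_p^{r,d}$.

In sections 2 and 3, $n$ is large, $R=\log^3n$, and $X\lesssim Y$ means $X\le C(\log n)^CY$. A quantity is *negligible* if it decays faster than every power of $n$.

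### 2.1. Decomposition into blocks

Fix a real radial function $\Phi$ such that $\hat\Phi$ is of Gevrey class 2, equals 1 for $1/2\le|\xi|\le2$, and vanishes outside $1/4\le|\xi|\le3$. Then $|\Phi(x)|\le Ce^{-c\sqrt{|x|}}$. For $1\le N\le n^C$ and $1\le K\le N^d$, an *$(N,K)$-block* is a function

$$F(x)=\sum_{z\in\Lambda}c_z\Phi(Nx-z),\qquad \Lambda\subset\mathbb Z^d\cap B(RN),\quad|\Lambda|\le K,\quad|c_z|\le1 .$$

We associate with it the numbers

$$v=K/N^d,\qquad \kappa=\min(K,N),\qquad a=N^{-r}v^{-1/p}.$$

Since $\|F\|_\infty\le C$ and $\|F\|_1\le Cv$, we have $\|F\|_q\le Cv^{1/q}$.

**Lemma 1.** Let $f\in W_p^{r,d}$. Up to an error $Cn^{-\gamma}$ in $L_q$, the function $f-f_{<1}$ is a sum of $\lesssim1$ terms $CaF$, each $F$ being a block with its own $N$ and $K$. Up to the same error, $f_{<1}$ is a bounded constant plus $\lesssim1$ terms $CF(Nx)$, where $N<1$ and $F$ is a $(1,1)$-block.

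*Proof.* Nikolskii's inequality gives $\|f_N\|_q\le CN^{-s}$ for $N\ge1$, so the levels $N>n^{\gamma/s}$ may be dropped. The sampling theorem and the Plancherel–Pólya inequality give

$$f_N(x)=\sum_{z\in\mathbb Z^d}f_N(z/N)\Phi(Nx-z),\qquad \|(f_N(z/N))_z\|_{\ell_p}\le CN^{d/p}\min(1,N^{-r}).$$

The terms with $|z|>R\max(N,1)$ are negligible on $B^d$.

For $N\ge1$, order the remaining $\lesssim N^d$ coefficients by decreasing modulus. Those with ranks in $[K,2K)$, for $K=1,2,4,\dots,N^d$, are at most $CN^{-r}(N^d/K)^{1/p}=Ca$. The rest are at most $CN^{-r}$ and form $\lesssim1$ groups of size at most $N^d$.

For $n^{-\gamma}\le N<1$, take each term separately. By Bernstein's inequality, the part of $f$ below these levels is within $Cn^{-\gamma}$ of a bounded constant on $B^d$. □

### 2.2. The Radon–wavelet representation of a block

Polar coordinates give $\Phi(x)=\int g(\omega\cdot x)\,d\omega$, where $\hat g(\alpha)=c|\alpha|^{d-1}\hat\Phi(\alpha e_1)$.

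For $\varphi\in\{\sigma,\sigma_*\}$ let $\psi(t)=\varphi(t+\frac12)-\varphi(t-\frac12)$. For $\varphi=\sigma_k$ let $\psi$ be the centered cardinal B-spline of degree $k$. In each case $\psi$ is a fixed finite combination of translates of $\varphi$. It is Lipschitz, $\psi'\in L_1(\mathbb R)$, and $|\psi(t)|\le C(1+|t|)^{-2}$.

With $S(\alpha)=2\alpha^{-1}\sin(\alpha/2)$, the transform $\hat\psi(\alpha)$ is, respectively,

$$S(\alpha)\frac{\pi\alpha}{\sinh\pi\alpha},\qquad S(\alpha)e^{-|\alpha|},\qquad S(\alpha)^{k+1}.$$

These functions are analytic and nonzero near the support of $\hat g$. Hence $g=G*\psi$, where $\hat G=\hat g/\hat\psi$ and $|G(t)|\le Ce^{-c\sqrt{|t|}}$. Every block therefore has the representation

$$F(x)=\iint U(\omega,b)\,\psi(N\omega\cdot x-b)\,db\,d\omega,\qquad U(\omega,b)=\sum_{z\in\Lambda}c_zG(b-\omega\cdot z).\tag{4}$$

**Lemma 2.** We have $\iint U^2\le CK$, $\iint|U|\le CK$ and $\iint|U|\lesssim\sqrt{K\kappa}$. Moreover,

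$$\iint|U(\omega,b)|\,\psi(N\omega\cdot x-b)^2\,db\,d\omega\le C\,\Omega(x),\qquad \Omega(x)=\sum_{z\in\Lambda}\frac1{1+|Nx-z|},$$

and $\|\Omega\|_d\lesssim K/N$.

*Proof.* Plancherel's theorem in $b$ gives

$$\iint U^2\le C\int_{B(3)}\Big|\sum_zc_ze^{-i\xi\cdot z}\Big|^2d\xi\le CK,$$

because $B(3)\subset[-\pi,\pi]^d$. The second bound is the triangle inequality. For the third, apply the Cauchy–Schwarz inequality on $|b|\le2RN$; the remaining part is negligible.

Next, $(|G|*\psi^2)(t)\le C(1+|t|)^{-4}$, and $\int(1+|\omega\cdot y|)^{-4}d\omega\le C(1+|y|)^{-1}$. This proves the displayed bound. Finally, each term of $\Omega$ has $L_d$ norm at most $CN^{-1}\log(2+N)$. □

## 3. Upper bound

A block will be discarded, reproduced almost exactly, or sampled at random. We begin with the deterministic construction.

**Lemma 3.** Let $\varphi\in\{\sigma,\sigma_*\}$. Every $(N,K)$-block can be approximated on $B^d$, with negligible uniform error, by a network with $\lesssim\kappa N^{d-1}$ units and outer weights at most $n^C$.

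*Proof.* For $x\in B^d$ and $z\in\Lambda$ we have $|Nx-z|\le2RN$. Since $|g^{(j)}|\le C3^j$, the Taylor polynomial of $g$ of degree $D=\lceil12eRN\rceil$ approximates $g$ on $[-2RN,2RN]$ within $C2^{-D}$.

By Carathéodory's theorem there is a positive cubature formula on $S^{d-1}$, exact in degree $D$, with at most $CD^{d-1}$ nodes $\omega_i$ and weights $w_i$. Thus, up to a negligible error,

$$F(x)=\sum_iw_i\sum_{z\in\Lambda}c_z\int G(b-\omega_i\cdot z)\,\psi(N\omega_i\cdot x-b)\,db.$$

Each integrand is analytic for $|\operatorname{Im}b|\le1/2$, with uniformly bounded $L_1$ norm on horizontal lines. By Poisson summation, the trapezoidal rule on $R^{-1}\mathbb Z$ has error at most $Ce^{-\pi R}$. The nodes with $|b-\omega_i\cdot z|>R$ make a negligible contribution.

The grid is the same for every $z$, so in each direction only $\lesssim\min(K,N)$ distinct values of $b$ remain. The sum of the moduli of all coefficients is at most $CK$. □

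The stochastic construction uses two known results.

**Claim 1** ([6, section 1], [25]). Given a nonnegative $u\in L_1(\mathbb R^d)$ and an integer $D\ge1$, there is a nonzero polynomial $P$ of degree at most $D$ such that each component of $\{P\ne0\}$ carries at most the fraction $CD^{-d}$ of $\int u$. For any polynomial $P$ of degree at most $D$ in $j$ variables, $\{P\neq0\}$ has at most $C_jD^j$ components.

**Claim 2** (Rosenthal's inequality, see [9]). For independent centered random variables $X_i$ and $2\le q<\infty$, with an absolute constant $C$,

$$\Big(\mathrm E\Big|\sum X_i\Big|^q\Big)^{1/q}\le Cq\Big[\Big(\sum \mathrm EX_i^2\Big)^{1/2}+\Big(\sum \mathrm E|X_i|^q\Big)^{1/q}\Big].$$

Set $\theta=\min(1,2d/q)$ and $\tau=\min(1,Kn^{-1/d})$, and define

$$\Sigma_1=\Big(\frac Kn\Big)^{1/2}\Big(\frac\kappa N\Big)^{\theta/2}\tau^{(1-\theta)/2},\qquad \Sigma_2=\sqrt{K\kappa}\;n^{1/q-1}N^{-1/q}.$$

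**Lemma 4.** Let $\varphi\in\{\sigma,\sigma_*,\sigma_k\}$, $2\le q\le\infty$ and $n\le N^d$. For every $(N,K)$-block $F$ there is $h\in H_{Cn}(\varphi;n^C)$ with $\|F-h\|_q\lesssim\Sigma_1+\Sigma_2$.

*Proof.* We may assume that $U\ne0$. We construct at most $Cn$ independent random functions $Y_i(x)=\eta_i\psi(N\omega_i\cdot x-b_i)$ such that

$$\sum\mathrm EY_i=F,\qquad|\eta_i|\lesssim\frac{\sqrt{K\kappa}}n,\qquad V(x):=\sum\operatorname{Var}Y_i(x)\lesssim\frac Kn\min(\Omega(x),\tau).\tag{5}$$

Suppose first that $K\ge n^{1/d}$, so that $\tau=1$. Put $t=\sqrt{K/\kappa}\ge1$ and consider the probability density

$$w=Z^{-1}\big(|U|/t+U^2/t^2\big).$$

Lemma 2 gives $Z\lesssim\kappa$. Draw $n$ independent points $(\omega_i,b_i)$ from $w$, and let $\eta_i$ be the value of $U/(nw)$ at the $i$th point. We have

$$|U|/w\le Zt\lesssim\sqrt{K\kappa},\qquad U^2/w\le Zt^2\min(|U|,1)\lesssim K\min(|U|,1).$$

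Now (5) follows from (4), lemma 2 and $\psi\in L_2(\mathbb R)$.

Suppose next that $K<n^{1/d}$, so that $\kappa=K$. We treat the positive and negative parts $U^\pm$ separately. The stereographic coordinates $\omega(y)=(2y,|y|^2-1)/(1+|y|^2)$ identify the parameter space, up to a null set, with $\{(y,b)\}=\mathbb R^d$.

Apply claim 1 to the measure $U^\pm db\,d\omega$ with $D=\lceil n^{1/d}\rceil$. This gives at most $Cn$ connected open cells $O_i$, of masses $m_i\le CK/n$. In each cell of positive mass draw one point from the normalized measure, and set $\eta_i=\pm m_i$. The first two assertions of (5) are immediate, and lemma 2 gives $V\le C(K/n)\Omega$.

To obtain the other bound on $V$, fix $x$, and let $I_i$ be the interval of values of $N\omega\cdot x-b$ on $O_i$. A number $t$ belongs to $I_i$ only if $O_i$ meets the graph $b=N\omega(y)\cdot x-t$. On this graph, $(1+|y|^2)^DP$ is a polynomial in $y$ of degree at most $3D$. By claim 1, each $t$ therefore lies in at most $CD^{d-1}$ of the intervals. Hence

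$$V(x)\le\sum_im_i^2\Big(\int_{I_i}|\psi'|\Big)^2\le C\frac{K^2}{n^2}\sum_i\int_{I_i}|\psi'|\le C\frac{K^2}{n^2}D^{d-1}\le C\frac Kn\tau .$$

This completes the proof of (5).

Let $h=\sum Y_i$ and $q<\infty$. Integrate claim 2, raised to the power $q$, over $B^d$. Since $\|\psi(N\omega\cdot x-b)\|_q\le CN^{-1/q}$, we obtain

$$\big(\mathrm E\|F-h\|_q^q\big)^{1/q}\lesssim q\big(\|V\|_{q/2}^{1/2}+\Sigma_2\big),$$

with constants independent of $q$. The function $\min(\Omega,\tau)$ is bounded by $\tau$ and has $L_d$ norm $\lesssim\kappa/N$. By Hölder's inequality its $L_{q/2}$ norm is $\lesssim(\kappa/N)^\theta\tau^{1-\theta}$. Thus $\|V\|_{q/2}^{1/2}\lesssim\Sigma_1$, and some realization of $h$ has the required error.

For $q=\infty$, use this estimate with the exponent $\log n$, which changes $\Sigma_1$ and $\Sigma_2$ by bounded factors. The function $F-h$ has Lipschitz constant at most $n^C$, so $\|F-h\|_\infty\le C\|F-h\|_{\log n}+1/n$. Finally, $1/n\le\Sigma_2$. □

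The width below which a block is discarded is

$$n_0=\begin{cases}K^\nu(N/K)^\lambda,&K\le N,\\ N^dv^{1-2/\bar q},&K\ge N.\end{cases}$$

The two expressions agree at $K=N$. For $q\le2$ we have $n_0=\kappa N^{d-1}$. In the appendix we verify that

$$a\,v^{1/q}\le n_0^{-\gamma},\tag{6}$$

$$a\max(\Sigma_1,\Sigma_2)\le n^{-\gamma}\qquad\text{if }q\ge2\text{ and }n_0\le n\le N^d.\tag{7}$$

**Theorem 1** (Sigmoids). Let $\varphi\in\{\sigma,\sigma_*\}$. There is a constant $C_0$ such that, for $n\ge2$,

$$\operatorname{dist}\big(W_p^{r,d},H_n(\varphi;n^{C_0}),L_q\big)\le Cn^{-\gamma}\log^Cn .$$

*Proof.* Use lemma 1. The terms making up $f_{<1}$ are covered by lemma 3. Consider a term $CaF$.

If $n\le n_0$, discard it; by (6) the error is at most $Cn^{-\gamma}$. If $n\ge\kappa N^{d-1}$, apply lemma 3, noting that $a\le n^C$. In the remaining case $q>2$ and $n_0<n<N^d$, so lemma 4 and (7) apply.

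The sum of the approximants has $\lesssim n$ units, outer weights at most $n^C$, and error $\lesssim n^{-\gamma}$. It remains to replace $n$ by $\lfloor n/\log^Cn\rfloor$. □

**Theorem 2** (Powers of the ReLU). Let $r_k=k+(d+1)/2$. If $q\ge2$ and $d\gamma\le r_k$, then for $n\geq2$

$$\operatorname{dist}\big(W_p^{r,d},H_n(\sigma_k),L_q\big)\le Cn^{-\gamma}\log^Cn .$$

*Proof.* Blocks with $N^d\ge n$ are discarded or sampled, using (6), (7) and lemma 4.

For the other terms we use Siegel's theorem [21]. If a function equals $\int\sigma_k(\omega\cdot x-b)\,d\mu$ on $B^d$, where $\mu$ is a signed measure on $S^{d-1}\times[-1,1]$, then its uniform distance from $H_n(\sigma_k)$ is at most $C\|\mu\|n^{-r_k/d}$. By [15, theorem 1], a function of bounded $W_2^{r_k}(B^d)$ norm has such a representation with $\|\mu\|\le C$. This covers $f_{<1}$, and also polynomials of degree $k$ with bounded coefficients.

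It follows that $\psi(N\omega\cdot x-b)$ has a representation of mass at most $CN^k$. Indeed, it vanishes on $B^d$ unless $|b|\le N+C$, and its truncated powers with knots outside $[-1,1]$ are polynomials there. By (4) and lemma 2, a term $aF$ has a representation of mass $\lesssim N^ka\sqrt{K\kappa}$.

For fixed $N$, the quantity $a\sqrt{K\kappa}$ is largest at $K=N$ if $p\le2$, and at $K=N^d$ if $p\ge2$. In both cases the maximum is $N^{(d+1)/2-d\gamma_1}$. For $N^d\le n$ the error is therefore $\lesssim N^{r_k-d\gamma}n^{-r_k/d}\le n^{-\gamma}$. We conclude as in theorem 1. □

## 4. Lower bound – the arctangent and piecewise polynomial functions

Fix an integer $l\ge1$, on which constants may now depend. Consider finite sums $\sum_ig_i(\omega_i\cdot x)$ of real ridge functions in which each $g_i^{(2l-1)}$ is a rational function without real poles, and the degrees of these rational functions add up to at most $m$. Let $\mathcal Q_{m,l}$ be the closure of this set in $L_1$.

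Clearly $H_n(\sigma_*)\subset\mathcal Q_{2n,1}$. For $0\le j\le2l-2$, the function $t_+^j$ is the local $L_1$ limit of $t^j\sigma_*(t/\varepsilon)$ as $\varepsilon\downarrow0$. The derivative of order $2l-1$ of the latter is rational, of degree at most $4l-2$. Hence $H_n(\varphi)\subset\mathcal Q_{Cn,l}$ whenever $\varphi$ consists of finitely many polynomial pieces of degree at most $2l-2$.

**Theorem 3.** For all $m\ge1$,

$$\operatorname{dist}\big(W_p^{r,d},\mathcal Q_{m,l},L_q\big)\ge cm^{-\gamma}.$$

In particular, $\operatorname{dist}(W_p^{r,d},H_n(\varphi),L_q)\ge cn^{-\gamma}$ if $\varphi=\sigma_*$ or if $\varphi$ is piecewise polynomial with finitely many pieces.

We first construct the operator on which the proof rests. Let $\rho=\Delta^d\rho_0$, where $\rho_0\ne0$ is smooth, real, radial and supported in $B(1/8)$. As a function of the radius, $\hat\rho$ is a real analytic Schwartz function that vanishes to order at least $2d$ at the origin.

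For $N\ge1$ and smooth $h$, take the mean over a segment,

$$\int_0^1\big((-N^{-2}\Delta)^lh\big)(tx+(1-t)y)\,dt,\tag{8}$$

and convolve it with $N^d\rho(N\cdot)$ in both $x$ and $y$. The result is

$$T_h(x,y)=\int_0^1(h*\zeta_t)(tx+(1-t)y)\,dt,\qquad \hat\zeta_t(\xi)=\frac{|\xi|^{2l}}{N^{2l}}\,\hat\rho\Big(\frac{t|\xi|}N\Big)\hat\rho\Big(\frac{(1-t)|\xi|}N\Big).\tag{9}$$

The functions $\zeta_t$ are supported in $B(1/8)$. For fixed $N$ they are bounded uniformly in $t$, since $\max(t,1-t)\ge1/2$. Thus (9) makes sense for every locally integrable $h$.

Let $\mathbf T_h$ be the operator on $L_2(B(1/2))$ with kernel $T_h$. It depends only on the restriction of $h$ to $B^d$, and continuously so in the $L_1$ norm. This locality is what allows unrestricted weights. Functions given on $B^d$ will be extended by zero.

**Lemma 5.** If $h\in\mathcal Q_{m,l}$, then $\operatorname{rank}\mathbf T_h\le m$.

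*Proof.* Let $h(x)=g(\omega\cdot x)$, where $g^{(2l-1)}=P/Q$ has degree $j$. With $u=\omega\cdot x$ and $u'=\omega\cdot y$, the kernel (8) is a constant multiple of

$$\frac1{Q(u)Q(u')}\cdot\frac{P(u)Q(u')-P(u')Q(u)}{u-u'}.$$

The second factor is a polynomial of degree less than $j$ in $u$. So the kernel is a sum of $j$ products of a function of $x$ and a function of $y$. Convolution in each variable preserves this form. Finally, rank is subadditive, and a bound on the rank is preserved under norm limits. □

**Lemma 6.** Let $w$ be a real radial Schwartz function. There is a function $\mu$ with $\|\mu\|_{L_1(\mathbb R^d)}\le C_w/N$ such that, for all real $e,f\in L_1$,

$$\iint_{\mathbb R^{2d}}T_e(x,y)T_f(x,y)w(x-y)\,dx\,dy=\int e\,(\mu*f).\tag{10}$$

If $w\ge0$, $\hat w\ge0$ and $w\ne0$, then $\hat\mu\ge0$. In that case, for each $A>1$ and all sufficiently large $N$, we have $\hat\mu(\xi)\ge c_{A,w}/N$ on $N/A\le|\xi|\le AN$.

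*Proof.* The Fourier transform of $y\mapsto T_e(y+z,y)$ is $\hat e(\xi)\int_0^1\hat\zeta_t(\xi)e^{it\xi\cdot z}dt$. Plancherel's theorem gives (10) with the multiplier

$$\hat\mu(\xi)=\int w(z)\Big|\int_0^1\hat\zeta_t(\xi)e^{it\xi\cdot z}dt\Big|^2dz=\int_0^1\!\!\int_0^1\hat\zeta_t(\xi)\hat\zeta_{t'}(\xi)\,\hat w((t-t')\xi)\,dt\,dt'.$$

Write $\alpha=|\xi|$. Uniformly in $t$ we have $|(\alpha\partial_\alpha)^j\hat\zeta_t|\le C_j\min(\alpha/N,1)$. Also, $(\alpha\partial_\alpha)^j\hat w((t-t')\xi)$ is a fixed Schwartz function of $(t-t')\alpha$. Consequently

$$|(\alpha\partial_\alpha)^j\hat\mu|\le C_j\alpha^{-1}\min(\alpha/N,1)^2 .$$

The smooth dyadic piece of $\hat\mu$ at $\alpha\asymp2^iN$ is therefore the transform of a function of $L_1$ norm at most $CN^{-1}2^{-|i|}$. Summation over $i\in\mathbb Z$ gives the bound on $\mu$.

Positivity follows from the first expression for $\hat\mu$. In the second, the substitution $t'=t+u/(N\alpha)$ shows that, as $N\to\infty$,

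$$N\hat\mu(N\xi)\to\alpha^{4l-1}\int_0^1\hat\rho(t\alpha)^2\hat\rho((1-t)\alpha)^2dt\int_{\mathbb R}\hat w(ue_1)\,du$$

uniformly for $1/A\le\alpha\le A$. The limit is continuous, and it is positive because the zeros of $\hat\rho$ are isolated. □

Denote the Schatten norms by $\|\cdot\|_{S_q}$, with $S_\infty$ the operator norm.

**Lemma 7.** We have $\|\mathbf T_e\|_{S_\infty}\le CN^{-1}\operatorname{ess\,sup}|\mathcal Re|$. The sum of the $m$ largest singular values of $\mathbf T_e$ is at most $C\Theta\|e\|_q$, where

$$\Theta=\begin{cases}m^{1-1/q}N^{(2d-1)/q-d},&1\le q\le2,\\ \min\{(m/N)^{1/2},(m/N)^{1-1/q}\},&2\le q\le\infty.\end{cases}$$

*Proof.* Write (9) as a Fourier integral in polar coordinates, and substitute $\alpha=t|\xi|$, $\alpha'=(1-t)|\xi|$. With $J=2l+d-2$, the kernel $T_e(x,y)$ becomes

$$cN^{d-2}\int\!\!\int_0^\infty\!\!\!\int_0^\infty\hat e((\alpha+\alpha')\omega)\Big(\frac{\alpha+\alpha'}N\Big)^J\hat\rho\Big(\frac\alpha N\Big)\hat\rho\Big(\frac{\alpha'}N\Big)e^{i\alpha\omega\cdot x+i\alpha'\omega\cdot y}\,d\alpha\,d\alpha'\,d\omega .$$

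Put $u_j(t)=\int_0^\infty\alpha^j\hat\rho(\alpha)e^{i\alpha t}d\alpha$, a function in $L_2(\mathbb R)$. By (3) and the binomial theorem,

$$T_e(x,y)=cN^d\sum_{j=0}^J\binom Jj\iint\mathcal Re(\omega,b)\,u_j(N(\omega\cdot x-b))\,u_{J-j}(N(\omega\cdot y-b))\,db\,d\omega.\tag{11}$$

This is an integral of kernels of rank one. Each ridge factor has norm at most $CN^{-1/2}$ in $L_2(B(1/2))$, and $\iint|\mathcal Re|\le\|e\|_1$. Therefore

$$\|\mathbf T_e\|_{S_1}\le CN^{d-1}\|e\|_1 .$$

Next, $\alpha^{2j}\hat\rho(\alpha)^2\le C\alpha^{d-1}$. For $\chi\in L_2(B(1/2))$, Plancherel's theorem in $b$ gives

$$\iint\Big|\int\chi(x)u_j(N(\omega\cdot x-b))dx\Big|^2db\,d\omega\le\frac C{N^2}\int\!\!\int_0^\infty\Big(\frac\alpha N\Big)^{d-1}|\hat\chi(-\alpha\omega)|^2d\alpha\,d\omega\le\frac{C\|\chi\|_2^2}{N^{d+1}} .$$

Applying the Cauchy–Schwarz inequality in (11) proves the first assertion. In particular, $\|\mathbf T_e\|_{S_\infty}\le CN^{-1}\|e\|_\infty$.

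Lemma 6 with $f=e$ and $w(z)=e^{-|z|^2}$ gives $\|\mathbf T_e\|_{S_2}\le CN^{-1/2}\|e\|_2$. Complex interpolation of Schatten classes [22] now yields

$$\|\mathbf T_e\|_{S_q}\le CN^{(2d-1)/q-d}\|e\|_q\quad(q\le2),\qquad \|\mathbf T_e\|_{S_q}\le CN^{1/q-1}\|e\|_q\quad(q\ge2).$$

The sum of $m$ singular values is at most $m^{1-1/q}\|\mathbf T_e\|_{S_q}$. For $q\ge2$ we may also use the $S_2$ bound, since $\|e\|_2\le C\|e\|_q$. □

We shall test the networks on three explicit functions. Let $\eta_0\ne0$ be smooth, real and supported in $B(1/16)$, and put $\eta=\partial_1\eta_0$.

| | $f(x)$ | $v$ | $\Gamma$ | $Nv/\Gamma^2$ |
|---|---|---|---|---|
| bump | $\eta(Nx)$ | $N^{-d}$ | $N^{1-d}$ | $N^{d-1}$ |
| needle | $\sum_{0\le i\le N/16}\eta(Nx-ie_1)$ | $N^{1-d}$ | $N^{1-d}$ | $N^d$ |
| chirp | $\eta_0(x)\cos(N\,x\cdot x)$ | $1$ | $N^{(1-d)/2}$ | $N^d$ |

Each $f$ is supported in $B(1/8)$ and satisfies the hypotheses of (W2) with the indicated $v$. For large $N$ it also satisfies $\|\nabla f\|_2^2\ge cN^2v$.

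Moreover, $|\mathcal Rf|\le C\Gamma$. This is clear for the bump. For the needle, $\mathcal R\eta=\omega_1\partial_b\mathcal R\eta_0$, so each summand contributes at most $C|\omega_1|N^{1-d}$, and a hyperplane meets at most $1+1/|\omega_1|$ of the supports. For the chirp, the phase on the hyperplane $x=b\omega+y$, $y\perp\omega$, is $N(b^2+|y|^2)$. The bound then follows from the Fresnel estimate

$$\Big|\int_{\mathbb R^{d-1}}e^{iN|y|^2}u(y)\,dy\Big|\le CN^{(1-d)/2}\|\hat u\|_{L_1(\mathbb R^{d-1})} .$$

**Lemma 8.** There are constants $N_0$ and $c_0>0$ with the following property. Let $f$ be one of the three functions, and suppose that

$$N\ge N_0,\qquad m\le c_0Nv/\Gamma^2,\qquad \Gamma\Theta\le v^{1-1/q}.$$

Then $\|f-h\|_q\ge cv^{1/q}$ for every $h\in\mathcal Q_{m,l}$.

*Proof.* Fix a nonzero smooth radial $w$, supported in $B(1/4)$, with $w\ge0$ and $\hat w\ge0$. Put $M(x,y)=w(x-y)T_f(x,y)$. If $M(x,y)\ne0$, the segment $[x,y]$ meets $B(1/4)$ and has length at most $1/4$. Hence $M$ is supported in $B(1/2)\times B(1/2)$.

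Writing $w(x-y)$ as an integral of the functions $e^{i\xi\cdot x}e^{-i\xi\cdot y}$, we see that the operator $\mathbf M$ with kernel $M$ satisfies

$$\|\mathbf M\|_{S_\infty}\le C\|\mathbf T_f\|_{S_\infty}\le C\Gamma/N .$$

We have $\int|\xi|^{2j}|\hat f|^2\le CN^{2j}v$ for $j=0,2$, and $\int|\xi|^2|\hat f|^2\ge cN^2v$. So for a sufficiently large fixed $A$, the annulus $N/A\le|\xi|\le AN$ carries at least $cv$ of $\int|\hat f|^2$. Let $e=f-h$, which we may assume to lie in $L_q$. Lemma 6 gives

$$\iint T_fM\ge\frac{cv}N,\qquad \Big|\iint T_eM\Big|\le\frac CN\,v^{1-1/q}\|e\|_q .$$

The sum of the $m$ largest singular values is a norm. By lemma 5, its value at $\mathbf T_h=\mathbf T_f-\mathbf T_e$ is the whole trace norm. Lemma 7 therefore gives

$$\Big|\iint T_hM\Big|\le\|\mathbf M\|_{S_\infty}\|\mathbf T_h\|_{S_1}\le\frac{C\Gamma}N\Big(\frac{m\Gamma}N+\Theta\|e\|_q\Big).$$

Since $T_f=T_e+T_h$, these estimates imply

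$$cv\le Cm\Gamma^2/N+C\big(v^{1-1/q}+\Gamma\Theta\big)\|e\|_q .$$

For small $c_0$ the first term on the right can be absorbed, and the lemma follows. □

*Proof of theorem 3.* By (W2) and the homogeneity of $\mathcal Q_{m,l}$, each application of lemma 8 gives the lower bound $cN^{-r}v^{-\delta}$. Let $C_1$ be a large constant, and note that $\nu\le d$ and $\lambda\le d-1$.

For the needle take $N=C_1m^{1/\nu}$. Then $m\le c_0N^d$. In both ranges of $q$ we have $\Theta\le N^{(d-1)/q}$, which is the last hypothesis of lemma 8. The resulting bound is $cN^{-r+(d-1)\delta}\ge cm^{-\gamma_2}$.

For the bump, with $q<\infty$, take $N=C_1m^{1/\lambda}$. Then $m\le c_0N^{d-1}$, and the last hypothesis reads $\Theta\le N^{d/q-1}$. For $q\le2$ this follows from $m\le N^{d-1}$. For $q\ge2$ it holds as soon as $m\le N^{2d/q-1}$ or $m\le N^{(d-1)/(q-1)}$, that is, as soon as $m\le N^\lambda$. The resulting bound is $cN^{-s}\ge cm^{-\gamma_3}$.

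If $q\le2$, then $\gamma_1=\gamma_2$ and the proof is complete. If $q>2$, apply lemma 8 with the exponent 2 and $N=C_1m^{1/d}$, so that $\Theta\le N^{(d-1)/2}$. Use the needle if $p\le2$ and the chirp if $p>2$. Since $\|\cdot\|_q\ge c\|\cdot\|_2$, we obtain the bound $cN^{-r}v^{1/2-1/p}\ge cm^{-\gamma_1}$. □

## 5. Lower bound – the standard sigmoid

The constant in theorem 3 does not depend on how the total degree is shared among the ridge functions. We may therefore replace $\sigma$ by a very accurate approximation whose derivative is rational. The inner weights and the thresholds remain arbitrary.

**Theorem 4.** For all $A\ge n\ge2$,

$$\operatorname{dist}\big(W_p^{r,d},H_n(\sigma;A),L_q\big)\ge c\,(n\log^2A)^{-\gamma}.$$

The following lemma is a standard discretization of Cauchy's integral.

**Lemma 9.** For $0<\varepsilon<1/2$ there is a real rational function $u$, without real poles and of degree at most $C\log^2(1/\varepsilon)$, such that $|\sigma-\sigma_*-u|\le C\varepsilon$ on $\mathbb R$.

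*Proof.* The function $\sigma-\sigma_*$ is analytic near $\mathcal D=\{z:|\operatorname{Im}z|\le(1+|\operatorname{Re}z|)/2\}$, and it is bounded on $\mathcal D$ by $C/(1+|z|)$. It is thus given on $\mathbb R$ by its Cauchy integral over $\partial\mathcal D$.

For real $t$ and $z\in\partial\mathcal D$ we have $|z-t|\ge c(1+|z|)$. The part of the contour with $|z|>1/\varepsilon$ therefore contributes at most $C\varepsilon$. Divide the rest into $O(\log(1/\varepsilon))$ arcs, on each of which $|z-z_i|\le|\operatorname{Im}z_i|/2$ for some point $z_i$ of the arc. On that arc, keep the first $\lceil\log_2(1/\varepsilon)\rceil$ terms of

$$\frac1{z-t}=\sum_{j\ge0}\frac{(z_i-z)^j}{(z_i-t)^{j+1}} .$$

The total error is at most $C\varepsilon\int_{\partial\mathcal D}(1+|z|)^{-2}|dz|\le C\varepsilon$. Take the real part of the resulting rational function on $\mathbb R$. □

*Proof of theorem 4.* Enlarging $A$ if necessary, we may assume that it exceeds a suitable constant. Put $\varepsilon=A^{-2\gamma-3}$. Replacing $\sigma$ by $\sigma_*+u$ changes an element of $H_n(\sigma;A)$ uniformly by at most $CnA\varepsilon\le CA^{-2\gamma-1}$. The new function belongs to $\mathcal Q_{m,1}$ with $m=\lceil Cn\log^2A\rceil\le A^2$. By theorem 3, the distance is at least $cm^{-\gamma}-CA^{-2\gamma-1}\ge cm^{-\gamma}/2$. □

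Theorems 1–4 together give the following.

**Corollary 1.** The estimate (2) holds for all $d\ge2$, $1\le p\le q\le\infty$ and $r>d(1/p-1/q)$. It also holds with $\sigma_k$ in place of $\sigma_*$ if $q\ge2$ and $d\gamma\le k+(d+1)/2$. If $A_n\ge\max(n,n^{C_0})$ and $\log A_n=n^{o(1)}$, then in the full range

$$\operatorname{dist}\big(W_p^{r,d},H_n(\sigma;A_n),L_q\big)=n^{-\gamma+o(1)} .$$

**Corollary 2.** We have $\gamma=r/d$ if and only if either $p=q$, or

$$2\le p<q\qquad\text{and}\qquad r\ge\frac d2\cdot\frac{1/p-1/q}{1/2-1/q}.$$

*Proof.* The case $p=q$ is immediate from (1). If $p<\min(q,2)$, then $\gamma_1<r/d$. If $2\le p<q$, then $\gamma_1=r/d$, and $\gamma_2\ge r/d$ is equivalent to $r(1-2/q)\ge d\delta$. Since $\lambda\le2d/q$, this inequality also implies $\gamma_3\ge r/d$. □

**Remark.** The range in corollary 2 is the one in which the Kolmogorov widths have the exponent $r/d$; see [23]. For $p=2<q$ the condition reads $r\ge d/2$. Thus, for the activations covered by theorem 3, the smoothness threshold met by the stochastic method of [13] cannot be lowered by any method when $q>2$.

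## Appendix

Here $N$ and $K$ are treated as real variables, with $1\le K\le N^d$.

*Proof of (6).* We use $r\ge d\gamma$, $r-(d-1)\delta\ge\nu\gamma$ and $s\ge\lambda\gamma$. If $K\le N$, then

$$av^{1/q}=K^{-(r-(d-1)\delta)}(N/K)^{-s}\le n_0^{-\gamma}.$$

If $K\ge N$, write $v=Q^{1-d}$ with $1\le Q\le N$. Then $n_0=(N/Q)^dQ^\nu$, and

$$av^{1/q}=(N/Q)^{-r}Q^{-(r-(d-1)\delta)}\le n_0^{-\gamma}.\qquad\square$$

*Proof of (7).* **Case 1: $K\ge N$.** Here $\Sigma_1=\sqrt{K/n}$ and $n\ge n_0=Kv^{-2/q}\ge N$. Hence $\Sigma_2=\Sigma_1(N/n)^{1/2-1/q}\le\Sigma_1$.

The inequality $a\sqrt{K/t}\le t^{-\gamma}$ holds at $t=n_0$ by (6). It also holds at $t=N^d$, because $N^{1-d}\le v\le1$ gives

$$av^{1/2}=N^{-r}v^{1/2-1/p}\le N^{-d\gamma_1}.$$

The ratio of its two sides is monotone in $t$, so it holds at $t=n$.

**Case 2: $K\le N$.** Now $\Sigma_2=Kn^{1/q-1}N^{-1/q}$, and $\Sigma_1=K(nN)^{-1/2}$ if $q\le2d$. After multiplication by $a$, both expressions are proportional to $K^{1-1/p}$. We may therefore increase $K$ until either $K=N$, where case 1 applies, or $n_0=n$.

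In the latter event the definitions of $\nu$ and $\lambda$ give

$$n\ge KN^{(d-1)/(q-1)},\qquad n\ge K^\nu(N/K)^{2d/q-1}.$$

These say, respectively, that $\Sigma_2\le v^{1/q}$ and $K(nN)^{-1/2}\le v^{1/q}$. The required bounds follow from (6).

It remains to treat $\Sigma_1$ for $q>2d$. In this case

$$a\Sigma_1=N^{-s}n^{-1/2}K^{1/2-1/p+d/q}\min(1,Kn^{-1/d})^{1/2-d/q}.$$

This expression decreases in $N$, and it is proportional to $K^{1-1/p}$ for $K\le n^{1/d}$. So it does not decrease when both $K$ and $N$ are replaced by $K'=\max(K,n^{1/d})\le N$. Since $K'^{\,\nu}\le n\le K'^{\,d}$, case 1 applies to the new pair. □
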